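# THE OPTIMAL RATE OF PRICE STABILITY IN UNIFORMLY PROX-REGULAR ECONOMIES WITH FREE DISPOSAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prices supporting bounded Pareto optima of economies with $\ell\ge2$ goods and $N\ge2$ agents, whose preferred and production sets are uniformly prox-regular and satisfy free disposal. We determine, up to constants, the largest mean change of these prices under perturbations of size $\delta$, the mean being taken over endowments at fixed utility levels. It is $\delta^{1/(N+1)}$ for two goods. It is $\delta^{1/6}$, $|\log\delta|^{-1/2}$ and $|\log\delta|^{-2/3}$ for $(\ell,N)=(3,2)$, $(3,3)$ and $(4,2)$. In every other case it does not tend to zero, and there are convergent economies with convergent Pareto optima whose prices diverge at almost every endowment of a cube.

*Key words and phrases.* Uniform prox-regularity, lower-$C^2$ function, second welfare theorem, stability of prices.

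## 1. Introduction

In [3], Bounkhel and Jofré proved that normal cones are stable along sequences of uniformly prox-regular sets. They applied this to the nonconvex welfare theorem of Jofré and Rivera [9]: when uniformly prox-regular economies and their Pareto optima converge, the cluster points of the quasi-equilibrium prices are prices for the limit [3, Theorem 5.2 and its proof]. The present paper determines, under free disposal, how far this conclusion can be improved. Do the prices themselves converge, and at what rate?

Exceptional endowments must be allowed even for convex data, so we measure the change of prices in the mean. For convex economies a perturbation of size $\delta$ changes them by $O(\sqrt\delta)$, whatever the numbers of goods and agents (Remark 4.1). We show that, for uniformly prox-regular economies with $\ell\ge2$ goods, $N\ge2$ agents, free disposal and bounded allocations, the exact worst-case order is the following.

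| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| $\ell=2$ | $\delta^{1/3}$ | $\delta^{1/4}$ | $\delta^{1/(N+1)}$ |
| $\ell=3$ | $\delta^{1/6}$ | $(\log\frac1\delta)^{-1/2}$ | $1$ |
| $\ell=4$ | $(\log\frac1\delta)^{-2/3}$ | $1$ | $1$ |
| $\ell\ge5$ | $1$ | $1$ | $1$ |

In particular, prices in this class are always unique and stable at almost every endowment if and only if
$$(\ell-2)(N-1)\le2.$$

Generic uniqueness of multipliers is known for sufficiently smooth problems (Spingarn and Rockafellar [12]) and for semialgebraic ones (Drusvyatskiy, Ioffe and Lewis [7]). Neither result covers prox-regular data, and we know of no earlier rate in this generality. Our threshold is related to the Morse–Sard theorem for real functions. That theorem holds in the plane for $C^{1,1}$ and d.c. functions [1, 11] (see also [4]), and fails in dimension three [13].

Several classical ideas enter the proofs. The upper bound uses Zajíček's treatment of the kinks of convex functions [15], Minty's parametrization [10], and an entropy estimate in the spirit of Yomdin [14]. The lower bound develops Grinberg's device [8] of adding Cantor sets of critical values.

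Section 2 fixes the notation. Sections 3 and 4 prove the upper bound, and Section 5 the matching lower bound, in terms of lower-$C^2$ functions. Section 6 translates the results into the economic model of [3].

## 2. Preliminaries

We fix integers $\ell\ge2$, $N\ge2$ and real numbers $L>0$, $\rho>0$, $R\ge1$, and we put
$$d:=\ell-1,\qquad \kappa:=(\ell-2)(N-1),\qquad K:=[-R,R]^d .$$
The letters $c,C$ denote positive constants depending only on these data. The Euclidean norm is $\|\cdot\|$, and $d_S$ is the distance function to $S$. The first coordinate of $x\in\mathbb R^d$ is $x^1$, and $\mathbf v:=(1,0,\dots,0)$.

A function $\varphi:\mathbb R^d\to\mathbb R$ is *$\rho$-lower-$C^2$* if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. Its proximal and Clarke subdifferentials then agree, and $p\in\partial\varphi(x)$ if and only if
$$\varphi(y)\ge\varphi(x)+\langle p,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all }y.\tag{2.1}$$

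Let $\mathcal F(L,\rho)$ be the class of all $f=(f_1,\dots,f_N)$ whose components are $L$-Lipschitz and $\rho$-lower-$C^2$ on $\mathbb R^d$. One should read $f_i(x)$ as the amount of numéraire that agent $i$ needs, together with $x$, to reach a given utility level or a feasible production plan. We write
$$F(x):=\sum_if_i(x_i),\qquad \|f-g\|_K:=\max_i\max_K|f_i-g_i|.$$

**Definition 2.1.** An *optimal allocation* of $e\in\mathbb R^d$ is a minimizer of $F$ over $\{x\in(\mathbb R^d)^N:\sum x_i=e\}$. The set of *prices* $\Pi_f(e)$ is the union of the sets $\bigcap_i\partial f_i(x_i)$ over the optimal allocations $x$ of $e$ that lie in $K^N$. For $\delta>0$ put
$$\Pi_f^\delta(e):=\bigcup\big\{\Pi_g(\tilde e):\ g\in\mathcal F(L,\rho),\ \|f-g\|_K\le\delta,\ \|\tilde e-e\|\le\delta\big\}.$$
With $\operatorname{diam}\emptyset=0$, the *modulus of price stability* is
$$\Omega(\delta):=\sup_{f\in\mathcal F(L,\rho)}\int_{\mathbb R^d}\operatorname{diam}\Pi_f^\delta(e)\,de .$$

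Optimality and (2.1) pass to locally uniform limits. By the Arzelà–Ascoli theorem, $\Pi_f$ and $\Pi_f^\delta$ therefore have compact graphs, and the integrand is measurable.

For $0<\delta\le\frac12$ we put
$$\sigma(\delta):=\begin{cases}\delta&\text{if }\kappa=0,\\ \sqrt\delta&\text{if }\kappa=1,\\ (\log_2\frac1\delta)^{-2}&\text{if }\kappa=2,\\ 1&\text{if }\kappa\ge3,\end{cases}\qquad\qquad\omega(\delta):=\sigma(\delta)^{1/(N+1)}.$$
Thus $\omega$ is the function tabulated in Section 1. Note that $c\delta\le\sigma(\delta)\le\omega(\delta)^2\le1$. Our aim is to prove
$$c\,\omega(\delta)\le\Omega(\delta)\le C\,\omega(\delta).$$

## 3. Approximate prices and lower-$C^2$ property

In this section we show that few endowments have an allocation with two distant approximate prices. We begin with a counting lemma.

**Lemma 3.1.** *Assume $\kappa\le2$ and $0<\delta\le\frac12$. Let $w_1,\dots,w_M\in\mathbb R^\kappa$ satisfy $\|w_j\|\le A$ and $\|w_j-w_k\|^2\ge\delta|j-k|$ for all $j,k$. Then $M\le C_A\,\sigma(\delta)/\delta$, where $C_A$ depends only on $A$.*

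*Proof.* If $\kappa=0$ then $M=1$. If $\kappa=1$ then $M\le1+2A/\sqrt\delta$. So let $\kappa=2$ and, without loss of generality, $M\ge5$. Put $z_j:=w_j/\sqrt\delta$ and, for $z\in\mathbb R^2$ and $t\in\mathbb R$,
$$D(z):=\min_j\|z-z_j\|,\qquad \phi_t(z):=\min_j\big(8\|z-z_j\|^2+|t-j|\big).$$
Fix $z$, and choose $k$ with $\|z-z_k\|=D(z)$. For each $j$ we have $|j-k|\le\|z_j-z_k\|^2\le4\|z-z_j\|^2$, and so
$$8\|z-z_j\|^2+|t-j|\ge4\|z-z_j\|^2+|t-k|.$$
This gives $\phi_t(z)\ge4D(z)^2+|t-k|$. Comparing with the index $k$, it also shows that an index $j$ attaining $\phi_t(z)$ satisfies $\|z-z_j\|^2\le2D(z)^2$. Hence $\|\nabla\phi_t\|\le23D$ almost everywhere, and for $D(z)>0$,
$$\int_{\mathbb R}23D(z)\,\phi_t(z)^{-3/2}\,dt\le46.\tag{3.1}$$

Let $a_t(s)$ be the area of $\{\phi_t<s\}$, which is a finite union of discs. By the isoperimetric inequality, $\{\phi_t=s\}$ has length at least $\sqrt{a_t(s)}$. The coarea formula then yields
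$$\int_1^m\sqrt{a_t(s)}\,s^{-3/2}\,ds\le\int_{\{\phi_t<m\}}23D\,\phi_t^{-3/2}\,dz .\tag{3.2}$$
Put
$$\lambda(s):=\inf_{1\le t\le M}\frac{a_t(s)}s,\qquad\Lambda(m):=\int_1^m\sqrt{\lambda(s)}\,\frac{ds}s.$$
Using the integer nearest to $t$, we see that $\lambda(s)\ge\pi/16$ for $s\ge1$.

Let $1\le m\le M-1$ and $t_0\in[1,M]$. The interval $[t_0-m,t_0+m]\cap[1,M]$ has length at least $m$, and for $t$ in it we have $\{\phi_t<m\}\subset\{\phi_{t_0}<2m\}$. Integrating (3.2) over this interval and using (3.1), we get $m\Lambda(m)\le46\,a_{t_0}(2m)$. Therefore
$$\Lambda(m)\le92\,\lambda(2m).\tag{3.3}$$
If $4^{n+1}\le M-1$, then (3.3) gives $\lambda\ge\Lambda(4^n)/92$ on $[2\cdot4^n,4^{n+1}]$. It follows that
$$\Lambda(4^{n+1})\ge\Lambda(4^n)+\tfrac1{14}\sqrt{\Lambda(4^n)}.$$
Since $\Lambda(4)\ge42^{-2}$, induction gives $\Lambda(4^n)\ge(n/42)^2$ whenever $4\le4^n\le M-1$.

Let $m$ be the largest such power of $4$. By (3.3), $a_1(2m)\ge cM\log^2M$. On the other hand, $\{\phi_1<2m\}\subset\{D<\sqrt m/2\}$ and $\sqrt m\le\|z_M-z_1\|\le2A/\sqrt\delta$. So $\{\phi_1<2m\}$ lies in a disc of radius $2A/\sqrt\delta$, and
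$$M\log^2M\le CA^2/\delta.$$
Either $M\le\delta^{-1/2}$ or $\log M\ge\frac12\log\frac1\delta$, and in both cases the conclusion follows. □

**Definition 3.1.** Let $f\in\mathcal F(L,\rho)$, $x\in K^N$ and $\eta\ge0$. A vector $p\in[-L,L]^d$ is an *$\eta$-price at $x$* if
$$f_i(y)\ge f_i(x_i)+\langle p,y-x_i\rangle-\tfrac\rho2\|y-x_i\|^2-\eta\quad\text{for all }i\text{ and all }y\in K.$$

**Proposition 3.1.** *Assume $\kappa\le2$. Let $f\in\mathcal F(L,\rho)$, $0<\delta\le\frac12$, $\eta\ge\delta$, $\varepsilon>0$ and $e'\in\mathbb R^{d-1}$. Let $B$ be the set of $t\in\mathbb R$ for which some $x\in K^N$ with $\|\sum x_i-(t,e')\|\le\eta$ has two $\eta$-prices $p,q$ with $|q^1-p^1|\ge\varepsilon$. Then the outer measure of $B$ is at most*
$$C\,\frac{\eta}{\varepsilon^{N+1}}\,\frac{\sigma(\delta)}\delta .$$

*Proof.* We may assume $\varepsilon\le2L$, since otherwise $B$ is empty. For each $t\in B$ choose $x,p,q$ as in the statement. The $\eta$-prices at $x$ form a convex set, so we may arrange that $(q-p)/2=(\varepsilon/2,u)$ with $u\in\mathbb R^{d-1}$.

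Write $x_i=(t_i,z_i)$ and $G_i:=f_i+\frac\rho2\|\cdot\|^2$. Every $\xi$ in the segment $[p+\rho x_i,q+\rho x_i]$ satisfies
$$G_i(y)\ge G_i(x_i)+\langle\xi,y-x_i\rangle-\eta\quad\text{for all }y\in K.\tag{3.4}$$
Choose a point $(a_i,\zeta_i)$ in the first half of this segment with $a_i\in\frac\varepsilon2\mathbb Z$. Then $(a_i+\varepsilon/2,\zeta_i+u)$ also lies in the segment. The vector $a=(a_1,\dots,a_N)$ takes at most $C\varepsilon^{-N}$ values, and it partitions $B$ into sets $B_a$.

Let $t,\hat t\in B_a$, and mark with a hat the objects attached to $\hat t$. Apply (3.4) at $x_i$ with $\xi=(a_i,\zeta_i)$ and $y=\hat x_i$. Apply it also at $\hat x_i$ with $\xi=(a_i+\varepsilon/2,\hat\zeta_i+\hat u)$ and $y=x_i$. Adding the two inequalities gives
$$\tfrac\varepsilon2(t_i-\hat t_i)+\langle\hat u,z_i-\hat z_i\rangle\le\langle\zeta_i-\hat\zeta_i,z_i-\hat z_i\rangle+2\eta .\tag{3.5}$$
Let $\operatorname{Pr}$ be the orthogonal projection of $(\mathbb R^{d-1})^N$ onto the subspace $\{z:\sum z_i=0\}$, whose dimension is $\kappa$. Each of the three quantities
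$$\Big\|\sum(z_i-\hat z_i)\Big\|,\qquad \|(I-\operatorname{Pr})(z-\hat z)\|,\qquad \Big|\sum(t_i-\hat t_i)-(t-\hat t)\Big|$$
is at most $2\eta$. The vectors $\hat u,\zeta,\hat\zeta$ have norm at most $C$, and $\hat u$ does not depend on $i$. Summing (3.5) over $i$, we obtain
$$\tfrac\varepsilon2(t-\hat t)\le\langle\operatorname{Pr}(\zeta-\hat\zeta),\operatorname{Pr}(z-\hat z)\rangle+C\eta .$$
Put $w(t):=\operatorname{Pr}(\zeta+z)$, so that $\|w(t)\|\le C$. By the inequality $4\langle y,y'\rangle\le\|y+y'\|^2$ and by symmetry, there is a constant $C_1$ with
$$\varepsilon|t-\hat t|\le\|w(t)-w(\hat t)\|^2+C_1\eta\quad\text{for all }t,\hat t\in B_a.$$

Suppose that $\tau_1<\dots<\tau_M$ are points of $B_a$ with gaps at least $(C_1+1)\eta/\varepsilon$. Then $\|w(\tau_j)-w(\tau_k)\|^2\ge\delta|j-k|$, and Lemma 3.1 gives $M\le C\sigma(\delta)/\delta$. Taking a maximal such family, we cover $B_a$ by at most $C\sigma(\delta)/\delta$ intervals of length $2(C_1+1)\eta/\varepsilon$. It remains to sum over $a$. □

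## 4. Price stability in the mean

Optimal allocations of two nearby economies may be far apart. We therefore compare their prices through the difference quotients of a value function.

**Theorem 4.1.** *For $0<\delta\le\frac12$ one has $\Omega(\delta)\le C\omega(\delta)$.*

*Proof.* Fix $f\in\mathcal F(L,\rho)$. The set $\Pi_f^\delta(e)$ has diameter at most $2L$, and it is empty unless $e$ is within distance $\delta$ of the cube $NK$. This settles the case $\kappa\ge3$. It also shows that the integral outside $NK$ is at most $C\delta$.

Assume now $\kappa\le2$, and put $\omega:=\omega(\delta)$, $h:=\delta/\omega$ and $A:=2N+2dL$. For $b\in\mathbb R^d$ and $x\in K^N$ define
$$V(b):=\min_{y\in K^N}\Big\{F(y)+L\big\|b-\textstyle\sum y_i\big\|_1\Big\},$$
$$W_x(b):=\min_{y\in K^N}\Big\{F(y)+\tfrac\rho2\|y-x\|^2+L\big\|b-\textstyle\sum y_i\big\|_1\Big\}.$$
Both functions are $L$-Lipschitz for $\|\cdot\|_1$. Moreover $W_x$ is convex and $W_x\ge V$. Every $q\in\partial W_x(b)$ lies in $[-L,L]^d$ and satisfies
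$$F(y)+\tfrac\rho2\|y-x\|^2\ge W_x(b)+\big\langle q,\textstyle\sum y_i-b\big\rangle\quad\text{for all }y\in K^N.\tag{4.1}$$

*Step 1: a nonempty enlargement of the price set.* For $e\in NK$, let $\Gamma(e)$ be the set of all $2\delta$-prices at those $x\in K^N$ which satisfy
$$\big\|e-\textstyle\sum x_i\big\|\le\delta,\qquad F(x)+L\big\|e-\sum x_i\big\|_1\le V(e)+A\delta .\tag{4.2}$$
The graph of $\Gamma$ is compact.

We have $\Pi_f^\delta(e)\subset\Gamma(e)$. Indeed, let $p\in\Pi_g(\tilde e)$ with $g,\tilde e$ as in Definition 2.1, and let $x$ be the corresponding allocation. By (2.1), $p$ is a $2\delta$-price at $x$ for $f$. Since $x$ is optimal for $g$ and $g_1$ is $L$-Lipschitz,
$$\sum g_i(x_i)\le\sum g_i(y_i)+L\big\|\tilde e-\textstyle\sum y_i\big\|_1\quad\text{for all }y\in K^N.$$
This implies (4.2).

We also have $\Gamma(e)\ne\emptyset$. Given $y\in K^N$, we can change each coordinate of the $y_i$ in a common direction so as to reach $x\in K^N$ with $\sum x_i=e$ and $\sum\|x_i-y_i\|_1=\|e-\sum y_i\|_1$. So $V(e)$ is attained at some $x$ with $\sum x_i=e$. For this $x$ we have $W_x(e)=F(x)$. Varying one $y_i$ at a time in (4.1) shows that every $q\in\partial W_x(e)$ is a $0$-price at $x$.

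*Step 2: comparison with difference quotients.* Let $p^-(e)$ and $p^+(e)$ be the least and the greatest value of $p^1$ on $\Gamma(e)$. These are Borel functions. Put
$$D^+(e):=\frac{V(e+h\mathbf v)-V(e)}h,\qquad D^-(e):=D^+(e-h\mathbf v),$$
$$\theta:=\max\{D^+-p^-,\ p^+-D^-\}.$$
We claim that
$$\operatorname{meas}\{e\in NK:\theta(e)\ge A\omega+\varepsilon\}\le C(\omega/\varepsilon)^N\quad\text{for all }\varepsilon\ge\omega .\tag{4.3}$$

Suppose first that $D^+(e)-p^1\ge A\omega+\varepsilon$ for some $p\in\Gamma(e)$, with corresponding $x$. Put $b:=e+h\mathbf v$ and take $q\in\partial W_x(b)$. By (4.2), $W_x(e)\le V(e)+A\delta$. Hence
$$hq^1\ge W_x(b)-W_x(e)\ge hD^+(e)-A\delta,$$
and so $q^1-p^1\ge\varepsilon$.

Since $p\in[-L,L]^d$ is a $2\delta$-price at $x$,
$$W_x(b)\ge F(x)+\big\langle p,b-\textstyle\sum x_i\big\rangle-2N\delta .\tag{4.4}$$
Also $\langle q-p,b-\sum x_i\rangle\le h|q^1-p^1|+2dL\delta$. Inserting these two inequalities in (4.1), we get for all $y\in K^N$
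$$F(y)+\tfrac\rho2\|y-x\|^2\ge F(x)+\big\langle q,\textstyle\sum(y_i-x_i)\big\rangle-h|q^1-p^1|-A\delta .$$
Thus $q$ is an $(A\delta+h|q^1-p^1|)$-price at $x$. Put $\eta:=A\delta+h\varepsilon$. By convex combination, the point of $[p,q]$ whose first coordinate differs from $p^1$ by $\varepsilon$ is an $\eta$-price at $x$. So is $p$.

If instead $p^1-D^-(e)\ge A\omega+\varepsilon$, the same argument with $b:=e-h\mathbf v$ gives $p^1-q^1\ge\varepsilon$ and the same conclusion.

For $\varepsilon\ge\omega$ we have $\delta\le\eta\le(A+1)h\varepsilon$. By Proposition 3.1 and Fubini's theorem, the measure in (4.3) is at most $C\varepsilon^{-N}h\,\sigma(\delta)/\delta=C(\omega/\varepsilon)^N$, as claimed.

*Step 3: integration.* Since $N\ge2$, (4.3) gives
$$\int_{NK}\max\{\theta,0\}\le C\omega+C\int_\omega^\infty(\omega/\varepsilon)^N\,d\varepsilon\le C\omega .$$
The function $D^-$ is a translate of $D^+$ by $h\mathbf v$, and $|D^+|\le L$. Hence $\int_{NK}(D^--D^+)\le Ch\le C\omega$. Since
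$$p^+-p^-\le2\theta+D^--D^+,$$
we obtain $\int_{NK}(p^+-p^-)\le C\omega$. The same estimate holds for every other coordinate. Adding the $d$ estimates gives $\int_{NK}\operatorname{diam}\Gamma(e)\,de\le C\omega$. □

**Corollary 4.1.** *Assume $\kappa\le2$ and let $f\in\mathcal F(L,\rho)$. There is a null set $Z\subset\mathbb R^d$ such that, for every $e\notin Z$:*

(i) *$\Pi_f(e)$ has at most one element;*

(ii) *if $f^{(k)}\in\mathcal F(L,\rho)$, $\|f^{(k)}-f\|_K\to0$, $e_k\to e$ and $p_k\in\Pi_{f^{(k)}}(e_k)$, then $(p_k)$ converges.*

*Proof.* The functions $\operatorname{diam}\Pi_f^\delta$ decrease as $\delta\downarrow0$, and their integrals tend to zero. So they tend to zero outside a null set $Z$. For $e\notin Z$ this gives (i), and it shows that the sequence in (ii) is a Cauchy sequence. □

*Remark 4.1.* For convex data ($\rho=0$) one has $W_x=V$. Then (4.4), with $b=e\pm h\mathbf v$, gives $D^--C\delta/h\le p^1\le D^++C\delta/h$ for every $h>0$. The choice $h=\sqrt\delta$ yields $\Omega(\delta)\le C\sqrt\delta$ for all $\ell$ and $N$.

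## 5. Lower bounds and divergence of prices

We now construct economies whose price changes sign on a very fine grid. Each of the agents $2,\dots,N$ supplies some of the digits of a grid point. The first lemma builds the function of such an agent from its set of zeros.

**Lemma 5.1.** *Let $0<T\le1$. To each nonempty compact set $X\subset[0,\frac14]^d$ satisfying*
$$T|x^1-y^1|\le\|x-y\|^2\quad\text{for all }x,y\in X\tag{5.1}$$
*one can associate a function $\Phi_X:\mathbb R^d\to\mathbb R$ with the following properties.*

(i) *$\Phi_X$ is $6$-lower-$C^2$ and $C$-Lipschitz, and it vanishes on $X$.*

(ii) *If $0<s\le1$ and $y^1\in s\mathbb Z$ for all $y\in X$, then $\Phi_X(x)>T\,d_{s\mathbb Z}(x^1)$ for all $x\notin X$.*

(iii) *Hausdorff convergence of such sets implies uniform convergence of the functions.*

*Proof.* Put
$$\phi(x):=\max_{y\in X}\big\{T|x^1-y^1|-\|x-y\|^2\big\}+2\max_{w\in[-1,1]^d}\big\{d_X(w)^2-\|x-w\|^2\big\}$$
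and $\Phi_X:=\max\{\phi,\,d_{[0,1/4]^d}\}$. Then $\Phi_X+3\|\cdot\|^2$ is convex. For $x\in X$ both maxima defining $\phi(x)$ are zero, the first by (5.1).

The function $\phi$ is negative outside a ball depending only on $d$. On that ball it is $C$-Lipschitz and depends continuously on $X$ in the uniform norm. This proves (i) and (iii).

For $x\in[-1,1]^d$, choose $y\in X$ nearest to $x$, and $w=x$. This gives $\phi(x)\ge T|x^1-y^1|+d_X(x)^2$. For all other $x$ we have $\Phi_X(x)\ge\frac34>Ts/2$. This proves (ii). □

Fix integers $J,Q\ge1$ and put $U:=\sum_{j=0}^{J-1}2^{j(1-\kappa/2)}$. We assume that
$$Q\ge2\ \text{ if }\kappa=0,\qquad U^2\le16\,Q^{N+1}\ \text{ if }\kappa\ge1.\tag{5.2}$$
Define
$$T:=\frac1{32NQ},\qquad\lambda:=\frac T{Q^{N-1}},\qquad s:=\lambda2^{-\kappa J},\qquad\beta_j:=2^{-j}\sum_{k=j}^{J-1}2^{k(1-\kappa/2)},$$
with $\beta_j:=0$ for $j\ge J$. Then $T/s$ is an integer, at least $2$. Since $2^j\beta_j$ is nonincreasing,
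$$\sum_j\beta_j\le2U,\qquad\beta_j-\sum_{k>j}\beta_k\ge\beta_j-2\beta_{j+1}=2^{-\kappa j/2}\quad(0\le j<J).\tag{5.3}$$

Split $\{1,\dots,\kappa\}$ into blocks $I_2,\dots,I_N$ of $d-1$ elements each. For $2\le i\le N$, let $X_i\subset\mathbb R^d$ be the set of points whose first coordinate is
$$Tn_i+\lambda\Big(n_iQ^{i-2}+\sum_{\nu\in I_i}\sum_{j=0}^{J-1}a_{\kappa j+\nu}2^{-\kappa j-\nu}\Big)$$
and whose remaining $d-1$ coordinates are
$$\sqrt{T\lambda}\,\sum_{j=0}^{J-1}a_{\kappa j+\nu}\,\beta_j\qquad(\nu\in I_i).$$
Here $n_i$ ranges over $\{0,\dots,Q-1\}$ and each digit $a_k$ over $\{0,1\}$. When $\kappa=0$ there are no digits.

**Lemma 5.2.** *Each $X_i$ lies in $[0,\frac1{4N}]^d$, has first coordinates in $s\mathbb Z$, and satisfies (5.1). The map $(x_2,\dots,x_N)\mapsto\sum_{i\ge2}x_i^1 \bmod T$ is a bijection from $\prod_{i\ge2}X_i$ onto $s\mathbb Z/T\mathbb Z$.*

*Proof.* First coordinates belong to $s\mathbb Z\cap[0,TQ]$. By (5.2) and (5.3), the other coordinates are at most $2U\sqrt{T\lambda}\le\frac1{4N}$.

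Take distinct $x,y\in X_i$. If their indices $n_i$ differ, then $|x^1-y^1|\ge T$, and (5.1) follows. Otherwise, let $j$ be least such that some digit $a_{\kappa j+\nu}$ with $\nu\in I_i$ differs. Then $|x^1-y^1|\le\lambda2^{-\kappa j}$. By (5.3), the coordinates indexed by $\nu$ differ by at least $\sqrt{T\lambda}\,2^{-\kappa j/2}$. This gives (5.1) again.

Finally,
$$\sum_{i\ge2}x_i^1\equiv\lambda\Big(\sum_{i\ge2}n_iQ^{i-2}+\sum_{k=1}^{\kappa J}a_k2^{-k}\Big)\pmod T,$$
and the right side takes each value in $s\mathbb Z\cap[0,T)$ exactly once. □

Define
$$\psi(t):=T\,d_{T\mathbb Z}(t)-2\big(\max\{d_{T\mathbb Z}(t)-T/4,\,0\}\big)^2 .$$
This function is $T$-Lipschitz and is strictly increasing in $d_{T\mathbb Z}(t)$. It has convex corners on $T\mathbb Z$, and between them it is $C^{1,1}$ with $\psi''\ge-4$. Hence it is $4$-lower-$C^2$. We put
$$f_1(x):=\psi(x^1),\qquad f_i:=\Phi_{X_i}\quad(2\le i\le N),\qquad E:=[-\tfrac12,\tfrac12]^d .$$
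Let $g$ be obtained from $f$ by replacing $f_1$ with $g_1(x):=\psi(x^1+s/2)$.

**Proposition 5.1.** *Let $e\in E$ with $e^1=ks+\tau$, where $k\in\mathbb Z$ and $0<|\tau|<s/2$. Then $e$ has exactly one optimal allocation for $f$. It is determined by*
$$x_i\in X_i\quad(i\ge2),\qquad\sum_{i\ge2}x_i^1\equiv ks\pmod T.\tag{5.4}$$
*Moreover $\Pi_f(e)=\{T\operatorname{sgn}(\tau)\,\mathbf v\}$ and $\Pi_g(e)=\{-T\operatorname{sgn}(\tau)\,\mathbf v\}$.*

*Proof.* The function $\Psi:=T\,d_{s\mathbb Z}$ is subadditive. Since $T\mathbb Z\subset s\mathbb Z$ and $s\le T/2$, we have $\psi\ge T\min\{d_{T\mathbb Z},T/4\}\ge\Psi$. By Lemma 5.1, every allocation $x$ of $e$ therefore satisfies
$$F(x)\ge\sum_i\Psi(x_i^1)\ge\Psi(e^1)=T|\tau| .$$
We have $F(x)=T|\tau|$ if and only if $x_i\in X_i$ for $i\ge2$ and $d_{T\mathbb Z}(x_1^1)=|\tau|$. The first condition implies $x_1^1\equiv\tau\not\equiv-\tau\pmod s$. Given the first, the second is thus equivalent to $x_1^1\equiv\tau\pmod T$. Together they amount to (5.4), which has exactly one solution by Lemma 5.2. This allocation lies in $K^N$, because $\sum_{i\ge2}x_i\in[0,\frac14]^d$.

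Near $x_1$ the function $f_1$ is affine with gradient $T\operatorname{sgn}(\tau)\mathbf v$. For $i\ge2$ we have $f_i(x_i)=0$ and $f_i(y)\ge T|y^1-x_i^1|$ near $x_i$, so $\pm T\mathbf v\in\partial f_i(x_i)$. This determines $\Pi_f(e)$.

For $g$ the same argument applies with $e^1+s/2$ and $x_1^1+s/2$ in place of $e^1$ and $x_1^1$. This reverses the sign of $\tau$. □

Fix $\alpha\in(0,1]$, independent of $J$ and $Q$, so small that $\alpha f$ and $\alpha g$ belong to $\mathcal F(L,\rho)$. Multiplication by $\alpha$ preserves optimal allocations and multiplies prices by $\alpha$. We can now show that Theorem 4.1 is sharp.

**Theorem 5.1.** *For each $0<\delta\le\frac12$ there are two elements of $\mathcal F(L,\rho)$, uniformly within $\delta$ of each other, whose prices at almost every $e\in E$ are unique and at distance at least $c\,\omega(\delta)$. Consequently*
$$c\,\omega(\delta)\le\Omega(\delta)\le C\,\omega(\delta).$$

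*Proof.* Take $J:=\lceil\frac12\log_2\frac1\delta\rceil$ and $Q:=\lceil1/\omega(\delta)\rceil$, so that $Q^{N+1}\ge1/\sigma(\delta)$. Condition (5.2) holds in each case:

- if $\kappa=0$, then $\omega(\delta)<1$ and so $Q\ge2$;
- if $\kappa=1$, then $U^2\le6\cdot2^J\le12/\sigma(\delta)$;
- if $\kappa=2$, then $U^2=J^2\le1/\sigma(\delta)$;
- if $\kappa\ge3$, then $U\le(1-2^{-1/2})^{-1}<4$.

In all cases
$$\sup|f_1-g_1|\le Ts\le Q^{-N-1}2^{-\kappa J}\le\sigma(\delta)\,\delta^{\kappa/2}\le\delta .$$
By Proposition 5.1, at almost every $e\in E$ the prices for $\alpha f$ and $\alpha g$ are at distance $2\alpha T\ge\alpha\,\omega(\delta)/(32N)$. The upper bound is Theorem 4.1. □

For $\kappa\ge3$ the instability already occurs along a single convergent sequence.

**Theorem 5.2.** *Assume $\kappa\ge3$. There exist a vector $\bar p\ne0$ and a sequence $f^{(J)}\in\mathcal F(L,\rho)$, converging uniformly to some $f^{(\infty)}\in\mathcal F(L,\rho)$, with the following properties.*

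(i) *Almost every $e\in E$ has a unique optimal allocation for each $f^{(J)}$, $J<\infty$. These allocations converge to an optimal allocation for $f^{(\infty)}$.*

(ii) *For almost every $e\in E$ one has $\Pi_{f^{(J)}}(e)=\{\epsilon_J(e)\bar p\}$, where the $\epsilon_J$ are independent symmetric signs under Lebesgue measure on $E$. Thus every fixed subsequence of the prices diverges almost everywhere on $E$.*

(iii) *For every $e\in E$, both $\bar p$ and $-\bar p$ belong to $\Pi_{f^{(\infty)}}(e)$.*

*Proof.* Take $Q=1$, so that (5.2) holds for all $J$ and $T=\lambda=1/(32N)$. Let $f^{(J)}$ be the resulting $\alpha f$, and put $\bar p:=\alpha T\mathbf v$.

As $J\to\infty$, the weights $\beta_j$ increase to the summable sequence $2^{-\kappa j/2}/(1-2^{1-\kappa/2})$. Regard the formulas defining $X_i$ as continuous maps of $a\in\{0,1\}^{\mathbb N}$. These maps converge uniformly as $J\to\infty$. So the sets $X_i$ converge in the Hausdorff metric to compact sets satisfying (5.1). By Lemma 5.1, $f^{(J)}$ converges uniformly, and its limit $f^{(\infty)}$ lies in $\mathcal F(L,\rho)$.

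Let $e\in E$ be such that $e^1/T$ is not a dyadic rational, and let $\sum_kb_k2^{-k}$ be the binary expansion of its fractional part. By (5.4), the digits of the optimal allocation for $f^{(J)}$ are obtained by rounding this number to $\kappa J$ binary places, modulo $1$. For each $k$, the $k$-th digit is therefore eventually $b_k$. Hence the allocations converge, and their limit is optimal by uniform convergence. This proves (i).

By Proposition 5.1, the price is $(-1)^{b_{\kappa J+1}}\bar p$. Since $1/T$ is an integer, the fractional part of $e^1/T$ is uniformly distributed. Its binary digits are thus independent and fair, which proves (ii).

For almost every $e\in E$ both signs occur infinitely often. Passing to the limit in (2.1) gives $\pm\bar p\in\Pi_{f^{(\infty)}}(e)$ for those $e$. The graph of $\Pi_{f^{(\infty)}}$ is closed, so (iii) follows. □

## 6. Applications to economies

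We use the model of [3, Section 5]. There are $m\ge1$ consumers with closed consumption sets and $n\ge0$ producers with production sets $Y_j$, and $N=m+n$. At a Pareto optimum $((x_i^*),(y_j^*))$, let $P_i^*$ be the set of bundles strictly preferred by consumer $i$. Put
$$S_i:=\operatorname{cl}P_i^*,\quad z_i:=x_i^*\quad(i\le m),\qquad S_{m+j}:=-Y_j,\quad z_{m+j}:=-y_j^*\quad(j\le n).$$
The total endowment is $\sum z_i$.

Let $\mathbf n:=(1,\dots,1)/\sqrt\ell$. We identify $\mathbf n^\perp$ isometrically with $\mathbb R^d$ and write $(x,t)$ for $x+t\mathbf n$. Recall that a closed set $S$ is *uniformly $r$-prox-regular* if
$$\langle\xi,y-z\rangle\le\frac{\|\xi\|}{2r}\|y-z\|^2$$
for all $y,z\in S$ and all $\xi$ in the proximal normal cone $N^P(S;z)$.

**Definition 6.1.** The Pareto optimum is *$r$-regular* if:

(a) each $S_i$ is closed and uniformly $r$-prox-regular, and contains $z_i$;

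(b) $S_i+\mathbb R^\ell_+\subset S_i$ for each $i$, and $S_1+\operatorname{int}\mathbb R^\ell_+\subset P_1^*$.

A *normalized price* is a vector $p^*$ with $-p^*\in\bigcap_iN^P(S_i;z_i)$ and $\langle p^*,\mathbf n\rangle=1$.

Condition (b) expresses free disposal and monotonicity. It implies the Asymptotic Included Condition of [3], with $h_k=-\mathbf n/k$. Up to positive factors, the normalized prices are the quasi-equilibrium prices of [3].

The next lemma relates this model to Section 2. It combines the usual graph representation of sets with free disposal (see [2]) with the link between lower-$C^2$ functions and their epigraphs (see [5]).

**Lemma 6.1.** (i) *At an $r$-regular Pareto optimum, $S_i=\operatorname{epi}f_i$ for some $f\in\mathcal F(\sqrt\ell,(1+\ell)^{3/2}/r)$. Moreover $z_i=(x_i,f_i(x_i))$, where $x$ is an optimal allocation of $\sum x_i$. The normalized prices are the vectors $(-p,1)$ with $p\in\bigcap_i\partial f_i(x_i)$.*

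(ii) *Conversely, let $f\in\mathcal F(1/\sqrt\ell,1/r)$ and let $x$ be an optimal allocation. Then the bundles $(x_i,f_i(x_i))$ form an $r$-regular Pareto optimum of the exchange economy with consumption sets $\mathbb R^\ell$ and utilities $(y,t)\mapsto t-f_i(y)$. Its sets are $S_i=\operatorname{epi}f_i$.*

*Proof.* For a Lipschitz function $\varphi$, the nonzero proximal normals to $\operatorname{epi}\varphi$ at $(y,\varphi(y))$ are the positive multiples of the vectors $(p,-1)$ with $p\in\partial^P\varphi(y)$. Such $p$ exist for a dense set of $y$ [6, Chapter 1].

(i) Pareto optimality and (b) give
$$\sum z_i-t\mathbf n\notin\sum S_i\quad\text{for all }t>0.\tag{6.1}$$
In particular $S_i\ne\mathbb R^\ell$. Since $(y,\sqrt\ell\,\|y\|)\in\mathbb R^\ell_+$ for all $y\in\mathbb R^d$, the function $f_i(y):=\min\{t:(y,t)\in S_i\}$ is finite and $\sqrt\ell$-Lipschitz, and $S_i=\operatorname{epi}f_i$.

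Prox-regularity gives (2.1), with $\rho=(1+\ell)^{3/2}/r$, for every proximal subgradient of $f_i$. So the continuous function $f_i+\frac\rho2\|\cdot\|^2$ has a supporting affine function at a dense set of points, and is convex. The assertion on $z_i$ follows from (6.1), and the assertion on prices from the description of the normals.

(ii) The allocation maximizes the sum of the utilities, so it is Pareto optimal. All utilities are zero there, so $P_i^*=\operatorname{int}\operatorname{epi}f_i$. By (2.1), $\operatorname{epi}f_i$ is uniformly $r$-prox-regular. Every $(y,t)\in\mathbb R^\ell_+$ satisfies $t\ge\|y\|/\sqrt\ell$, which gives (b). □

Thus Theorem 4.1 applies to all bounded $r$-regular Pareto optima, and Theorem 5.1 shows that exchange economies attain its rate. The variable $e\in\mathbb R^d$ is the projection of the total endowment onto $\mathbf n^\perp$. It parametrizes the boundary of $\sum S_i$, that is, the endowments which just sustain the given utility levels.

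We end with the exact condition under which the conclusion of [3, Theorem 5.2] can be strengthened, in this class, to convergence of the prices at almost every endowment.

**Theorem 6.1.** *Let $\ell\ge2$, $N\ge2$ and $r>0$. The following assertions are equivalent.*

(a) *$(\ell-2)(N-1)\le2$.*

(b) *For all closed sets $S_1,\dots,S_N\subset\mathbb R^\ell$ there is a null set $Z\subset\mathbb R^d$ with the following property. Take any convergent sequence of $r$-regular Pareto optima, of economies with $N$ agents, whose sets $S_i^{(k)}$ converge to $S_i$ in the Painlevé–Kuratowski sense. If the projection of the limit endowment is not in $Z$, then every corresponding sequence of normalized prices converges.*

*Proof.* Assume (a). If no such sequence of optima exists, there is nothing to prove. Otherwise, Lemma 6.1(i) gives $S_i^{(k)}=\operatorname{epi}f_i^{(k)}$, where the $f_i^{(k)}$ are equi-Lipschitz and their graphs contain the convergent points $z_i^{(k)}$. By the Arzelà–Ascoli theorem and the convergence of the sets, $f_i^{(k)}$ converges locally uniformly to a function $f_i$ with $\operatorname{epi}f_i=S_i$.

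Hence $f\in\mathcal F(\sqrt\ell,(1+\ell)^{3/2}/r)$, and $f$ depends only on the sets $S_i$. Let $Z$ be the union, over $R=1,2,\dots$, of the null sets given by Corollary 4.1. A convergent sequence of allocations is bounded, so (b) follows.

If (a) fails, apply Theorem 5.2 with $L=1/\sqrt\ell$ and $\rho=1/r$, and put $S_i:=\operatorname{epi}f_i^{(\infty)}$. For almost every $e\in E$, Lemma 6.1(ii) gives a convergent sequence of $r$-regular Pareto optima whose sets converge to $S_i$ and whose endowments project to $e$. Their normalized prices $(-\epsilon_J(e)\bar p,1)$ diverge for almost every $e\in E$. So (b) fails. □

*Remark 6.1.* 1– The null set cannot be omitted, even for convex data. For $f_i(x)=L\|x\|$, the set $\Pi_f(0)$ is a ball.

2– The divergence in Theorem 5.2 occurs for every $\rho>0$, hence for every finite prox-regularity constant $r$, however large. By Remark 4.1 it cannot occur for convex economies.
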